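# Minimax Estimation of Common Functional Filters for Multivariate Functional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the functional filters shared by $p$ functional time series of length $J$ under dynamic weak separability. The curves are centered and fully observed, a fixed number of components have separated eigenvalues, and the filters are absolutely summable. The error is measured uniformly over filter lags. Under uniform $L^4$-$m$-approximability and summability conditions, thresholding the pooled autocovariances attains the rate $(\log J/J)^{1/2}$. The corresponding factor in the bound of Tan, Liang, Guan and Huang (2024) is at best $J^{-1/4}$ for serially correlated data. If the series form independent groups of size at most $d$, the rate becomes $\{d\log J/(pJ)\}^{1/2}+J^{-1}$. For Gaussian series with an eigengap in the Loewner order and standardized autocovariances summable with weight $(1+|g|)^\beta$, we allow any cross-sectional covariance matrix with condition number at most $\kappa\le\infty$. The rate is then
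$$\Big\{\frac{\log J}{J\min(p,\,J+p/\kappa)}\Big\}^{1/2}+J^{-\beta}.$$
Both rates are minimax optimal up to constants when the constants defining the models are not too restrictive.

## 1 Introduction

Dynamic functional principal component analysis represents a functional time series through functional filters, the Fourier coefficients of the eigenfunctions of its spectral density (Hörmann et al., 2015). For a multivariate functional time series (MFTS), Tan et al. (2024) introduced dynamic weak separability, which extends the partial separability of Zapata et al. (2022). Under this condition all $p$ series share their filters $\phi_{kl}$, so pooling the series should improve estimation.

Theorem 6 of Tan et al. (2024) quantifies this gain. Under $L^4$-$m$-approximability and an average eigengap, their pooled Bartlett estimator with bandwidth $r$ is stated to satisfy
$$\sup_l\|\hat\phi_{kl}-\phi_{kl}\|=O_{\rm p}\Big[\Big(\frac1{\sqrt p}+\varrho\Big)\Big\{\frac r{\sqrt J}+\max_i\sum_g\min\Big(1,\frac{|g|}r\Big)\|C_{i,i,g}\|\Big\}\Big].\tag{1}$$
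Here $C_{i,i,g}$ is the lag-$g$ autocovariance of series $i$. The quantity $\varrho\le1$ is defined through the estimation errors themselves, and equals one for identical series. If an autocovariance at a fixed nonzero lag stays away from zero, the term in braces is at least of order $J^{-1/4}$. The bound also shows no gain from $p$ unless $\varrho$ is small.

Guo et al. (2026) use the pooled estimator without separability. Li et al. (2025, Theorem 4.2) bound the filter errors of individual series under more than four moments and polynomially decaying dependence. Their bound, like (1), is inherited from a lag-window estimator. It contains a smoothing bias and a term of order at least $(r\log r/J)^{1/2}$.

This article makes three contributions, all for fully observed curves and summable filters.

First, after thresholding, the filters can be estimated as accurately as the autocovariances. Under a uniform version of the assumptions behind (1), this gives the rate $(\log J/J)^{1/2}$, with an explicit further gain for independent groups of series.

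Second, for Gaussian series with a Loewner eigengap and polynomially weighted summability, pooling helps however strongly the series are correlated. The effective number of series is $\min(p,J+p/\kappa)$, where $\kappa$ bounds the condition number of their covariance matrix.

Third, we prove lower bounds that match both rates, including the logarithms.

Two earlier ideas are closely related. Xiao and Wu (2012) thresholded scalar autocovariances, using a maximal deviation bound under more than four moments. Franks et al. (2021) studied independent samples with a Kronecker covariance. They showed that the gain from an unrestricted nuisance factor saturates, and attained the saturated rate up to logarithms by discarding coordinates. We borrow that device, and our case $\kappa=\infty$ is an analogue of their result. The present setting adds serial dependence, frequency-dependent eigenfunctions, non-Kronecker covariances and the dependence on $\kappa$.

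Section 2 describes the model, Section 3 gives the estimators and their properties, and Section 4 is a discussion. All proofs are in the Supplementary Materials that follow.

## 2 A Framework for Common Functional Filters

Let $H=L^2([0,1],\mathbb C)$, with inner product antilinear in its first argument, and let $xy^*$ be the operator $z\mapsto\langle y,z\rangle x$. We write $\|\cdot\|$ for vector and Hilbert–Schmidt norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$.

For a periodic Banach-space-valued function $u$ with Fourier coefficients $u_g$, put $|u|_1=\sum_g\|u_g\|$ and $|u|_\infty=\sup_g\|u_g\|$. For any bilinear product of norm at most one,
$$|uv|_1\le|u|_1|v|_1,\qquad |uv|_\infty\le|u|_1|v|_\infty,\qquad |u|_\infty\le\frac1{2\pi}\int_{-\pi}^{\pi}\|u\|.\tag{2}$$

### 2.1 Dynamic Weak Separability

We observe $\varepsilon_1,\dots,\varepsilon_J$ from a real, centered, stationary MFTS $\varepsilon_j=(\varepsilon_{1j},\dots,\varepsilon_{pj})^T$. Let $C_{i,i',g}=\mathbb E\,\varepsilon_{ij}\varepsilon_{i',j+g}^*$. Omitting the usual factor $1/(2\pi)$, dynamic weak separability means that
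$$\sum_gC_{i,i',g}e^{\mathrm ig\theta}=\sum_{k\ge1}[\eta_k(\theta)]_{ii'}\,\psi_k(\theta)\psi_k(\theta)^*.\tag{3}$$
The $\psi_k(\theta)$ are orthonormal, and the $p\times p$ eigen-matrices $\eta_k(\theta)\succeq0$ have nonincreasing traces. The filters are
$$\phi_{kl}=\frac1{2\pi}\int_{-\pi}^{\pi}\psi_k(\theta)e^{-\mathrm il\theta}\,d\theta .$$

Each $\psi_k(\theta)$ is determined only up to a phase. We fix $K$ and take any versions with $|\psi_k|_1=\sum_l\|\phi_{kl}\|\le\Lambda$ for $k\le K$. Proposition 1 shows that such versions exist in our models when $\Lambda$ is a large enough constant.

An estimator consists of unit vectors $\hat\psi_k(\theta)$. As in Tan et al. (2024), we evaluate it after rotating the phases so that $\langle\psi_k(\theta),\hat\psi_k(\theta)\rangle\ge0$. With $\hat\phi_{kl}$ the resulting Fourier coefficients, the loss is
$$\mathcal L=\max_{k\le K}\sup_{l\in\mathbb Z}\|\hat\phi_{kl}-\phi_{kl}\|\le2 .$$

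### 2.2 Weighted Pooling

For a real $p\times p$ matrix $W\succeq0$, define $c_g=\sum_{i,i'}W_{ii'}C_{i,i',g}$. By (3),
$$F(\theta):=\sum_gc_ge^{\mathrm ig\theta}=\sum_k\operatorname{tr}\{W\eta_k(\theta)\}\,\psi_k(\theta)\psi_k(\theta)^*.$$
Thus the eigenfunctions do not depend on $W$, and a rough choice of weights causes no bias. We also write
$$b(r)=\sum_g\min(1,|g|/r)\,\|c_g\|.$$

## 3 Estimation of Functional Filters

### 3.1 Thresholded Estimation

Given $W$ and a block $B$ of $n$ consecutive times, let
$$\hat c_g=\frac1{n-g}\sum_{j,\,j+g\in B}\ \sum_{i,i'}W_{ii'}\,\varepsilon_{ij}\varepsilon_{i',j+g}^*,\qquad0\le g\le n/2.$$
Put $\hat c_{-g}=\hat c_g^*$, and $\hat c_g=0$ for $|g|>n/2$. Given a radius $R$, let $t\ge0$ be the smallest number with $\sum_g(\|\hat c_g\|-t)_+\le R$, and set
$$\tilde F(\theta)=\sum_g\big(1-t/\|\hat c_g\|\big)_+\,\hat c_g\,e^{\mathrm ig\theta}.$$
We take $\hat\psi_k(\theta)$ to be a measurable unit eigenvector for the $k$th largest eigenvalue of $\tilde F(\theta)$. The next result is deterministic.

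**Proposition 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $|F|_1\le R$, that the eigenvalues of $F$ satisfy $\nu_k(\theta)-\nu_{k+1}(\theta)\ge\gamma>0$ for all $\theta$ and $k\le K$, and that $b(r_0)\le c_0\gamma$ for an integer $r_0\ge1$. Then, for $k\le K$:*

*(a) $\psi_k$ has a version with real filters and $|\psi_k|_1\le C_0r_0$.*

*(b) For every version with $|\psi_k|_1\le\Lambda$,*
$$\sup_l\|\hat\phi_{kl}-\phi_{kl}\|\le C_0\Big(\frac{r_0\Lambda}\gamma+\frac R{\gamma^2}\Big)\sup_g\|\hat c_g-c_g\| .$$

The proof is in Part A.1. The right side involves the largest autocovariance error, whereas (1) comes from summing these errors over lags.

### 3.2 Choice of Weights

*Equal weights* means $W=I/p$ and $B=\{1,\dots,J\}$.

*Whitening weights* are built as follows. Let $L\ge1$ be the model constant of Section 3.3 and $c_1$ the absolute constant of Lemma 2. Put
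$$n=\lfloor J/3\rfloor,\qquad s=\lfloor c_1n\rfloor,\qquad m=\min\{p,\lfloor c_1s/L\rfloor\}.$$

1. Keep the first $m$ series and compute $\hat\Sigma_{ii'}=n^{-1}\sum_{j\le n}\langle\varepsilon_{ij},\varepsilon_{i'j}\rangle$.
2. Draw $y_1,\dots,y_s$ independently from $N(0,\hat\Sigma)$, and let $\tilde\Sigma=s^{-1}\sum_ay_ay_a^T$.
3. Use $W=\tilde\Sigma^{-1}/m$ on these series, with $B=\{2n+1,\dots,3n\}$.

If $m=0$ or $\tilde\Sigma$ is singular, the estimator is defined arbitrarily. The randomization in step 2 lets us decouple $W$ from the last block without a mixing condition.

### 3.3 Statistical Properties

We first recall $L^4$-$m$-approximability (Hörmann and Kokoszka, 2010). Suppose $\varepsilon_j=G(u_j,u_{j-1},\dots)$ with i.i.d. innovations. Let $\varepsilon_j^{(m)}$ be obtained by replacing $u_{j-m},u_{j-m-1},\dots$ by independent copies, and put $\omega_{i,m}=\|\varepsilon_{ij}-\varepsilon_{ij}^{(m)}\|_4$. For $1\le d\le p$, let $\mathcal A(p,d)$ consist of the models of Section 2.1 that have such a representation and satisfy:

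- **(A1)** $\|\varepsilon_{i0}\|_4+\sum_{m\ge1}\omega_{i,m}\le L$ for every $i$.
- **(A2)** $p^{-1}\operatorname{tr}\{\eta_k(\theta)-\eta_{k+1}(\theta)\}\ge\gamma$ for all $\theta$ and $k\le K$.
- **(A3)** $b(r_0)\le c_0\gamma$ when $W=I/p$.
- **(A4)** The series split into mutually independent groups of size at most $d$.

Conditions (A1) and (A2) are the assumptions behind (1), made uniform in $p$. They include the gap between components $K$ and $K+1$, which identifies $\psi_K$. Condition (A3) holds for some $r_0$ if $p$ is fixed, or if the bias term in (1) tends to zero uniformly in $p$. Condition (A4) is void when $d=p$.

From now on, $c$, $C$ and $J_0$ are positive constants that depend only on $K,L,\gamma,\Lambda$, and on $r_0$ or on the exponent $\beta$ below. They never depend on $J,p,d$ or $\kappa$.

**Theorem 1.** *With equal weights and $R=L^2$, for all $J\ge2$,*
$$\sup_{\mathcal A(p,d)}\mathbb E\mathcal L\le C\Big(\sqrt{\frac{d\log J}{pJ}}+\frac1J\Big).$$

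The proof is in Part A.2. Taking $d=p$ gives $(\log J/J)^{1/2}$ under any cross-sectional dependence, with four moments and no polynomial decay condition. Separability serves only to identify the eigenfunctions of $F$. The bound therefore also holds for the marginal filters of Guo et al. (2026) when (A2) is replaced by the same gap for $F$.

We next allow all the series to be correlated. Let $\Sigma_{ii'}=\mathbb E\langle\varepsilon_{ij},\varepsilon_{i'j}\rangle$ be nonsingular, and put
$$\varepsilon^0_j=\Sigma^{-1/2}\varepsilon_j,\qquad\zeta_g=\sup_{a\in\mathbb R^p,\ \|a\|=1}\big\|\mathbb E\,(a^T\varepsilon^0_j)(\varepsilon^0_{j+g})^*\big\|.$$
The last operator maps $H^p$ to $H$. For $\beta>0$ and $1\le\kappa\le\infty$, let $\mathcal G(p,\kappa,\beta)$ consist of the Gaussian models of Section 2.1 in which $\Sigma$ has condition number at most $\kappa$ and, for all $\theta$:

- **(G1)** $\sum_k\eta_k(\theta)\preceq L\Sigma$.
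- **(G2)** $\eta_k(\theta)-\eta_{k'}(\theta)\succeq\gamma\Sigma$ for $k\le K$ and $k'>k$.
- **(G3)** $\sum_g(1+|g|)^\beta\zeta_g\le L$.

These three conditions are preserved under $\varepsilon_j\mapsto A\varepsilon_j$ for every real matrix $A$ of full row rank. They do not require a sparse graph or proportional eigen-matrices.

**Theorem 2.** *Let $p_*=\min(p,\,J+p/\kappa)$. If $p/\kappa\ge J$, use equal weights with $R=2L\operatorname{tr}\hat c_0$. Otherwise use whitening weights with $R=4L$. Then, for all $J\ge2$,*
$$\sup_{\mathcal G(p,\kappa,\beta)}\mathbb E\mathcal L\le C\Big(\sqrt{\frac{\log J}{Jp_*}}+J^{-\beta}\Big).$$

The proof is in Part A.3. The estimator does not use $\beta$ or $\gamma$. If $\beta\ge1$ and $p\le J$, the rate is $\{\log J/(pJ)\}^{1/2}$ for every nonsingular $\Sigma$, the same as for independent series. The effective number $p_*$ stays of order $J$ for $J\le p\le\kappa J$, and then grows like $p/\kappa$.

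**Theorem 3.** *Suppose $L\ge4$, $\Lambda\ge2$ and $\gamma\le2/\{(K+1)(K+2)\}$. For $J\ge J_0$, every estimator, randomized or not, satisfies*
$$\sup_{\mathcal A(p,d)}\mathbb E\mathcal L\ge c\Big(\sqrt{\frac{d\log J}{pJ}}+\frac1J\Big),\qquad\sup_{\mathcal G(p,\kappa,\beta)}\mathbb E\mathcal L\ge c\Big(\sqrt{\frac{\log J}{Jp_*}}+J^{-\beta}\Big).$$

The proof is in Part A.4. Theorems 1–3 determine the order of both minimax risks. They also show that, for fixed $J$, no bound uniform over these classes can vanish as $p\to\infty$, even for independent series.

## 4 Discussion

The gain under strong correlation requires more than the average gap (A2). The lower bound for $\mathcal A(p,p)$ uses $p$ identical Gaussian series in a fixed $(K+1)$-dimensional space. Add to each an independent white noise with identity covariance on that space. This makes $\Sigma$ nonsingular, preserves (3), (A2), (G1) and (G3), and cannot help any estimator. Hence Theorem 2 fails for $\kappa=\infty$ if (G2) is replaced by (A2).

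We have not treated noisy discrete observations, growing $K$, or whitening for non-Gaussian data. The least favorable models have $\eta_k=0$ for $k>K+1$ and, when $p_*\ll p$, dense precision matrices. Further structure, such as a sparse graph, might allow faster rates.

## Supplementary Materials

### A.1 Proof of Proposition 1

Fix $k\le K$ and drop it from the notation. Put $P=\psi\psi^*$ and $S=(\nu-F)^{-1}(I-P)$, so that $S\psi=0$ and $\|S\|_{\rm op}\le1/\gamma$. In Steps 1 and 2, operators carry the operator norm. These steps are a quantitative form of Wiener's localization argument.

We use the following fact. If $\Psi$ is a holomorphic map between Banach spaces, bounded by $M$ on the ball of radius $\epsilon$ about zero, then
$$|u|_1\le\epsilon/(2e)\quad\Longrightarrow\quad|\Psi\circ u|_1\le2M.\tag{4}$$
Indeed, by Cauchy's estimate and polarization, the symmetric $q$-linear Taylor term of $\Psi$ has norm at most $M(e/\epsilon)^q$. Summing over $q$ and using (2) gives (4).

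**Step 1: summability of $S$.** Let $n=\max(r_0,n_0)$ for a large absolute integer $n_0$, and put $h=\pi/n$ and $\theta_a=ah$. Let $\chi_a$ be the $2n$ periodic hat functions on this grid. Then $\sum_a\chi_a=1$ and $|\chi_a|_1=1$. The function $V_a=\chi_{a-1}+\chi_a+\chi_{a+1}$ equals one on the support of $\chi_a$.

For scalar $v$, Cauchy–Schwarz with weights $1+h^2g^2$ gives
$$|v|_1\le C\big(h^{-1/2}\|v\|_{L^2}+h^{1/2}\|v'\|_{L^2}\big).$$
Together with $|V_a|_1\le3$, this yields $|V_a\cdot(e^{\mathrm ig\theta}-e^{\mathrm ig\theta_a})|_1\le C\min(1,|g|h)$. Hence $u_a=V_a\cdot\{F-F(\theta_a)\}$ satisfies $|u_a|_1\le Cc_0\gamma$. All constants in Part A.1 are absolute.

For $\|x\|_{\rm op}<\gamma/8$, the resolvent of $F(\theta_a)+x$ has norm at most $8/(3\gamma)$ on the circle $|z-\nu(\theta_a)|=\gamma/2$. The circle encloses one simple eigenvalue $\nu_a(x)$, which lies within $\gamma/8$ of its center. This eigenvalue and its Riesz projection $P_a(x)$ are holomorphic in $x$ (Kato, 1995), and $\|P_a(x)-P_a(0)\|_{\rm op}\le5\|x\|_{\rm op}/\gamma$. The map
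$$S_a(x)=\frac1{2\pi\mathrm i}\oint\{z-F(\theta_a)-x\}^{-1}\frac{dz}{z-\nu_a(x)}$$
is therefore holomorphic and bounded by $4/\gamma$. On the support of $\chi_a$ we have $S=S_a\circ u_a$. For small $c_0$, (4) gives
$$|S|_1\le\sum_a|\chi_a|_1\,|S_a\circ u_a|_1\le16n/\gamma.\tag{5}$$

**Step 2: part (a).** Choose unit eigenvectors $v_a$ of $F(\theta_a)$, $0\le a\le n$, with $v_0$ real and $\langle v_a,v_{a+1}\rangle>0$. Then $\|v_{a+1}-v_a\|\le Cc_0$. Since $F(\pi)$ is real, $e^{\mathrm i\alpha}v_n$ is real for some $|\alpha|\le\pi$. Replace $v_a$ by $e^{\mathrm i\alpha a/n}v_a$, and set $v_{-a}=\bar v_a$ and $v=\sum_a\chi_av_a$. The function $y_a=V_a\cdot(v-v_a)$ then satisfies $|y_a|_1\le C(c_0+1/n_0)$.

The map
$$(x,y,y')\longmapsto\frac{P_a(\gamma x)(v_a+y)}{\big\{\int_0^1(\bar v_a+y')\,P_a(\gamma x)(v_a+y)\big\}^{1/2}}$$
is holomorphic and bounded by $2$ on a ball of absolute radius. Evaluated at $(u_a/\gamma,y_a,\bar y_a)$, it equals $Pv/\|Pv\|$ on the support of $\chi_a$. For small $c_0$ and large $n_0$, (4) shows that the version $\psi=Pv/\|Pv\|$ has $|\psi|_1\le8n$. It satisfies $\psi(-\theta)=\overline{\psi(\theta)}$, so its filters are real.

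**Step 3: part (b).** Let $\tau=\sup_g\|\hat c_g-c_g\|$ and $\Delta=\tilde F-F$. Since $(\|\hat c_g\|-\tau)_+\le\|c_g\|$, the threshold satisfies $t\le\tau$. Thus $|\Delta|_\infty\le2\tau$ and $|\Delta|_1\le2R$. By Parseval's identity,
$$\frac1{2\pi}\int\|\Delta\|^2\le4R\tau.\tag{6}$$

Fix $\theta$, and let $\hat\nu$ be the eigenvalue belonging to $\hat\psi$. Weyl's inequality gives $|\hat\nu-\nu|\le\|\Delta\|$, and the eigenvalue equation gives
$$(I-P)\hat\psi=S(\Delta+\nu-\hat\nu)\hat\psi.$$
Put $e=\hat\psi-\psi$. By the phase alignment,
$$\|e\|\le\sqrt2\,\|(I-P)\hat\psi\|\le2\sqrt2\,\|\Delta\|/\gamma,\qquad Pe=-\tfrac12\|e\|^2\psi.$$
Consequently
$$e-S\Delta\psi=S(\Delta+\nu-\hat\nu)e-\tfrac12\|e\|^2\psi$$
has norm at most $10\|\Delta\|^2/\gamma^2$. This holds however large $\Delta(\theta)$ is. By (2) and (6),
$$|e|_\infty\le2\,|S|_1|\psi|_1\,\tau+40R\tau/\gamma^2,$$
and (5) completes the proof. ∎

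### A.2 Proof of Theorem 1

Write $\mathbb E_t$ for conditional expectation given the filtration at time $t$. The following lemma uses a self-normalized exponential bound of the type in Bercu and Touati (2008).

**Lemma 1.** *For $g=1,\dots,M$, let $(D_{t,g})_t$ be finite square-integrable martingale difference sequences in a real Hilbert space, with a common filtration. Put*
$$V=\max_g\sum_t\big(\|D_{t,g}\|^2+\mathbb E_{t-1}\|D_{t,g}\|^2\big).$$
*Then $\mathbb E\max_g\|\sum_tD_{t,g}\|\le C\{\log(2M)\,\mathbb EV\}^{1/2}$.*

*Proof.* Let $\sigma^2=\mathbb EV>0$ and $h(x)=(\sigma^2+\|x\|^2)^{1/2}$. Concavity of the square root gives
$$h(x+y)\le h(x)+\langle x/h(x),y\rangle+\|y\|^2/(2\sigma).$$
Hence $\|\sum_tD_{t,g}\|\le\sigma+N_g+V/(2\sigma)$, where $N_g$ is a real martingale sum with increments bounded by $\|D_{t,g}\|$.

The inequality $e^{x-x^2/2}\le1+x+x^2/2$, applied conditionally to each increment, gives $\mathbb E\exp(\lambda N_g-\lambda^2V/2)\le1$ for $\lambda>0$. By Jensen's inequality, $\mathbb E\max_gN_g\le\lambda^{-1}\log M+\lambda\sigma^2/2$. Now optimize over $\lambda$. ∎

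**One series.** Drop the index $i$. We use the coupling of Wu (2005): a superscript $\{t\}$ means that only $u_t$ is replaced by an independent copy. Put $\delta_a=\|\varepsilon_j-\varepsilon_j^{\{j-a\}}\|_4$. Then $\delta_a\le\omega_a+\omega_{a+1}$, with $\omega_0\le2\|\varepsilon_0\|_4$, so $\sum_{a\ge0}\delta_a\le2L$.

Let $T_g=\sum_{j=1}^{J-g}\varepsilon_j\varepsilon_{j+g}^*$. For the filtration of the innovations,
$$T_g-\mathbb ET_g=\sum_{t\le J}D_{t,g},\qquad D_{t,g}=\mathbb E_t\big(T_g-T_g^{\{t\}}\big).$$
For $1\le j\le J$, define
$$\alpha_{t,j}^2=\mathbb E_t\|\varepsilon_j-\varepsilon_j^{\{t\}}\|^2,\qquad\mu_{t,j}^2=\mathbb E_t\|\varepsilon_j^{\{t\}}\|^2=\mathbb E_{t-1}\|\varepsilon_j\|^2,$$
and set both to zero for other $j$. Put $A_t=\sum_j\alpha_{t,j}$. Expanding each product around the coupled variables and using conditional Cauchy–Schwarz gives
$$\|D_{t,g}\|\le\sum_j\alpha_{t,j}(\mu_{t,j+g}+\mu_{t,j-g})+A_t^2.\tag{7}$$

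Let $\bar\mu_j=\sup_t\mu_{t,j}$. Doob's inequality gives $\|\bar\mu_j\|_4\le\sqrt2L$. Also $\|\alpha_{j-a,j}\|_4\le\delta_a$, and $\alpha_{t,j}=0$ for $t>j$. Minkowski's and Hölder's inequalities give, simultaneously for all $g$,
$$\Big(\sum_t\|D_{t,g}\|^2\Big)^{1/2}\le2\sum_{a\ge0}\Big(\sum_j\alpha_{j-a,j}^4\Big)^{1/4}\Big(\sum_j\bar\mu_j^4\Big)^{1/4}+\Big(\sum_tA_t^4\Big)^{1/2}.$$
The first term has $L^2$ norm at most $CL^2\sqrt J$. So does the second, because $\|A_t\|_4\le2L$ and $\sum_t\|A_t\|_4\le2LJ$.

The $\mu_{t,j}$ are predictable. Hence (7) also bounds $(\mathbb E_{t-1}\|D_{t,g}\|^2)^{1/2}$ once $\alpha_{t,j}$ and $A_t^2$ are replaced by $(\mathbb E_{t-1}\alpha_{t,j}^2)^{1/2}$ and $(\mathbb E_{t-1}A_t^4)^{1/2}$. These obey the same moment bounds. The quantity $V_i$ of Lemma 1 for series $i$ therefore satisfies $\mathbb EV_i\le CL^4J$.

**Pooling.** Drive the independent groups by independent copies of the innovation sequence. This leaves the joint law unchanged. Order the innovations first by time and then by group. Each martingale difference of $\sum_iT_{i,g}$ is a sum of at most $d$ single-series differences, so $V\le d\sum_iV_i$. Apply Lemma 1 to $t>-t_0$ and let $t_0\to\infty$. Dividing by $p(J-g)\ge pJ/2$ gives
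$$\mathbb E\max_{|g|\le J/2}\|\hat c_g-c_g\|\le CL^2\sqrt{\frac{d\log J}{pJ}}.$$

For $1\le m\le g$, the centered variable $\varepsilon_{i,j+g}^{(m)}$ is independent of $\varepsilon_{ij}$. Thus
$$\|C_{i,i,g}\|\le\|\varepsilon_{i0}\|_4\min_{1\le m\le g}\omega_{i,m}\le L^2/g.$$
The first inequality and (A1) give $|F|_1\le L^2$. The second gives $\sup_{|g|>J/2}\|c_g\|\le2L^2/J$. Proposition 1(b) now proves the theorem. ∎

### A.3 Proof of Theorem 2

Since $\mathcal L\le2$, we may assume $J\ge J_0$. Events of probability at most $Ce^{-cJ}$ contribute at most $CJ^{-\beta}$ to the risk.

**Lemma 2.** *There is an absolute $c_1\in(0,1)$ with the following property. Let $M$ be a random symmetric $q\times q$ matrix. Suppose that, for every unit $x$, $x^TMx$ is the squared norm of a centered Gaussian element whose covariance has trace one and operator norm at most $1/\sigma$. If $q\le c_1\sigma$, then*
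$$\mathbb P(\|M-I\|_{\rm op}>1/2)\le2e^{-c_1\sigma}.$$

*Proof.* Bernstein's inequality for weighted $\chi^2$ sums gives $\mathbb P(|x^TMx-1|>1/4)\le2e^{-c\sigma}$ with absolute $c$. Take a union bound over a $1/4$-net of the unit sphere with at most $9^q$ points. ∎

For $W\ne0$, put $\sigma_W=\operatorname{tr}(W\Sigma)$ and $\tilde W=\Sigma^{1/2}W\Sigma^{1/2}/\sigma_W$. Since $\tilde W\succeq0$ has trace one, diagonalizing it gives $\|c_g\|\le\sigma_W\zeta_g$. By (G2) and (G3), $F/\sigma_W$ has gap $\gamma$, norm $|F/\sigma_W|_1\le L$, and $b(r)\le Lr^{-\min(\beta,1)}$. Proposition 1, applied after rescaling, gives for every $W$, random or not,
$$\mathcal L\le C\sup_g\|\hat c_g-c_g\|/\sigma_W\qquad\text{whenever }L\le R/\sigma_W\le9L.\tag{8}$$

**Lemma 3.** *For deterministic $W\ne0$ and a block of length $n\ge J/4$,*
$$\mathbb E\sup_g\|\hat c_g-c_g\|\le C\sigma_W\big(\|\tilde W\|\sqrt{\log J/J}+J^{-\beta}\big).$$

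*Proof.* List the $\varepsilon^0_{ij}$ in the block as $x_1,x_2,\dots$, and put $\eta_k^0=\Sigma^{-1/2}\eta_k\Sigma^{-1/2}$. The matrix $T=(\mathbb E\langle x_a,x_b\rangle)$ is block Toeplitz with symbol $\sum_k\eta_k^0$. The covariance operator of $x$ is block Toeplitz with symbol $\sum_k\eta_k^0\otimes\psi_k\psi_k^*$. By (G1), both have operator norm at most $L$.

For $0\le g\le n/2$, write $\hat c_g/\sigma_W=Q(x,x)$, where $Q(x,x')=\sum_{a,b}A_{ab}x_a(x_b')^*$. Here $A$ is the tensor product of $\tilde W/(n-g)$ with a shift, so
$$\|A\|\le C\|\tilde W\|/\sqrt J,\qquad\|A\|_{\rm op}\le C\|\tilde W\|/J.$$
Let $x'$ be an independent copy of $x$. Jensen's inequality and the rotation $(x,x')\mapsto(x+x',x-x')/\sqrt2$ give
$$\|Q(x,x)-\mathbb EQ(x,x)\|_q\le2\|Q(x,x')\|_q.$$

We use the Gaussian concentration bound $\|Z\|_q\le\|Z\|_2+C\sqrt q\,\|\operatorname{Cov}Z\|_{\rm op}^{1/2}$, valid for centered Gaussian $Z$ and $q\ge2$. Given $x'$, $Q(x,x')$ is Gaussian with second moment at most $L\|Ax'\|^2$. Moreover, $Ax'$ is Gaussian with second moment at most $L\|A\|^2$ and covariance norm at most $L\|A\|_{\rm op}^2$. Two applications of the bound give
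$$\|Q(x,x')\|_q\le CL\big(\sqrt q\,\|A\|+q\|A\|_{\rm op}\big).$$
Taking $q=2+\log J$ bounds the maximum over $|g|\le n/2$. For the other lags, $\|c_g\|\le C\sigma_WJ^{-\beta}$ by (G3). ∎

**Equal weights.** Here $\tilde W=\Sigma/\operatorname{tr}\Sigma$, so $\|\tilde W\|^2\le\|\tilde W\|_{\rm op}\le\kappa/p\le2/p_*$. Lemma 2, with $q=1$ and $\sigma=J/L$, gives $\operatorname{tr}\hat c_0/\sigma_W\in[1/2,3/2]$ outside an event of probability $2e^{-cJ}$. The result follows from (8) and Lemma 3.

**Whitening weights.** Here $m\ge cp_*$. Multiplying the first $m$ series by an invertible matrix does not change the law of $(\hat c_g)$. We may therefore assume $p=m$ and $\Sigma=I$.

Apply Lemma 2 to $\hat\Sigma$ with $\sigma=n/L$, and conditionally to $\hat\Sigma^{-1/2}\tilde\Sigma\hat\Sigma^{-1/2}$ with $\sigma=s$. It shows that
$$\Omega_1=\{I/4\preceq\tilde\Sigma\preceq9I/4\}$$
fails with probability at most $Ce^{-cJ}$. On $\Omega_1$,
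$$\sigma_W\in[4/9,4],\qquad\|W\|_{\rm op}\le4/m,\qquad\|\tilde W\|^2\le9/m,$$
and (8) applies. It remains to remove the dependence between $W$ and the last block.

Let $X_1$ and $X_2$ be the data at times $1,\dots,n$ and $2n+1,\dots,3n$. Let $\Gamma$ be the covariance of $X_1$ and $\Gamma_{21}$ the cross-covariance. Realize the draws as
$$y_{ai}=n^{-1/2}\langle w_a,X_{1,i}\rangle,$$
where $w_1,\dots,w_s$ are independent standard white noises on the real part of $H^n$, independent of the data. This expression is the mean-square limit of its finite-dimensional truncations, and the covariance calculations below pass to that limit. Given the data, the $y_a$ are independent $N(0,\hat\Sigma)$, as required. Given $w$, the pair $(y,X_2)$ is centered Gaussian.

By (G2), $\eta_1\succeq\gamma I$. Hence $\Gamma\succeq\gamma I_m\otimes\Gamma_1$, where $\Gamma_1$ is the real block Toeplitz operator on $H^n$ with symbol $\psi_1\psi_1^*$. It has trace $n$ and operator norm at most one. Therefore
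$$\operatorname{Cov}(y\mid w)\succeq\gamma I_m\otimes M,\qquad M_{ab}=n^{-1}\langle\Gamma_1^{1/2}w_a,\Gamma_1^{1/2}w_b\rangle.$$
By Lemma 2 with $\sigma=n$, the event $\Omega_2=\{M\succeq I/2\}$ fails with probability at most $2e^{-cJ}$. Also, by (G3),
$$\mathbb E\|\operatorname{Cov}(X_2,y\mid w)\|^2=\frac sn\|\Gamma_{21}\|^2\le sm\sum_{g>n}\zeta_g^2\le L^2sm\,n^{-2\beta}.$$

Let $\mu=\mathbb E(X_2\mid y,w)$. Given $w$, draw a copy $\mu'$ of $\mu$ independently of everything else, and set $X'=X_2-\mu+\mu'$. Given $w$, the element $X'$ is independent of $y$ and has the law of $X_2$. This law does not depend on $w$, so $X'$ is independent of $(y,w)$. The Gaussian regression formula and the last two displays give
$$\mathbb E\big(\|X_2-X'\|^21_{\Omega_2}\big)\le\frac4\gamma L^2sm\,n^{-2\beta}.$$

Let $\hat c_g'$ be computed from $X'$ with the same $W$. On $\Omega_1$,
$$\sup_g\|\hat c_g-\hat c'_g\|\le\frac C{mn}\|X_2-X'\|\,(\|X_2\|+\|X'\|).$$
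Since $\mathbb E\|X_2\|^2=mn$ and $s\le n$, the expectation of this bound on $\Omega_1\cap\Omega_2$ is at most $Cn^{-\beta}$. Finally, Lemma 3 applies to $\hat c_g'$ conditionally on $y$, with $\|\tilde W\|^2\le9/m$ on $\Omega_1$. Combining these bounds with (8) proves the theorem. ∎

### A.4 Proof of Theorem 3

For the class $\mathcal A(p,d)$, read $\beta=1$ and $p_*=p/d$ throughout this proof.

**Step 1: the models.** Put $\gamma_K=2/\{(K+1)(K+2)\}$ and $\lambda_k=(K+2-k)\gamma_K$ for $k\le K+1$. These numbers sum to one. Fix real orthonormal $e_k$. For an integer $u\ge1$ and small $\delta>0$ with $(1+u)^\beta\delta\le1$, define
$$\psi_1=\cos\delta\,e_1+\sin\delta\,e^{\mathrm iu\theta}e_2,\qquad\psi_2=-\sin\delta\,e^{-\mathrm iu\theta}e_1+\cos\delta\,e_2,$$
and $\psi_k=e_k$ otherwise. Then $|\psi_k|_1\le\sqrt2$. Write $P_u=\psi_1\psi_1^*$ and $F_0=\sum_{k\le K+1}\lambda_ke_ke_k^*$. Consider a real Gaussian series with spectral density
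$$F_u=\sum_{k\le K+1}\lambda_k\psi_k\psi_k^*=F_0+\gamma_K(P_u-e_1e_1^*).$$
Its lag-zero covariance is diagonal, has trace one, and does not depend on $u$. Its only other nonzero autocovariances are $c_u=\gamma_K\sin\delta\cos\delta\,e_2e_1^*$ and $c_{-u}=c_u^*$.

For $\mathcal G$, multiply a vector of $p$ independent copies by $\Sigma^{1/2}$, where $\Sigma$ has condition number at most $\kappa$. Then $\eta_k=\lambda_k\Sigma$ and $\sum_g(1+|g|)^\beta\zeta_g\le3$, so (G1)–(G3) hold.

For $\mathcal A$, take $\lceil p/d\rceil$ independent copies and repeat each at most $d$ times. The coordinates of one copy can be written as
$$x_{1,j}=\sigma_1z_{1,j}+\rho z_{2,j-u},\qquad x_{k,j}=\sigma_kz_{k,j}\quad(2\le k\le K+1),$$
with i.i.d. standard normal $z_{k,j}$ and $0\le\rho\le\delta$. The left side of (A1) is then at most $3^{1/4}+2u\delta\le4$. Also $b(r_0)\le2\delta$, so (A1)–(A4) hold for small $\delta$.

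**Step 2: reduction to testing.** The projection $\hat P=\hat\psi_1\hat\psi_1^*$ does not depend on the phase alignment, so it is a statistic. With $e=\hat\psi_1-\psi_1$,
$$\hat P-P_u=e\psi_1^*+\psi_1e^*+ee^*,\qquad\|e\|^2=-2\operatorname{Re}\langle\psi_1,e\rangle.$$
By (2), $|\hat P-P_u|_\infty\le4|\psi_1|_1|e|_\infty\le6\mathcal L$. For $u\ne u'$, we have $|P_u-P_{u'}|_\infty\ge\sin\delta\cos\delta\ge\delta/2$. The rule that selects the $P_u$ nearest to $\hat P$ can therefore err only if $\mathcal L\ge\delta/24$.

Take $u\in\{J,J+1\}$ and $\delta=(J+2)^{-\beta}$, with $\Sigma=I$ in the class $\mathcal G$. The two samples have the same law. This proves the lower bound $cJ^{-\beta}$.

For the other term, take
$$1\le u\le M=\big\lfloor J^{1/\{4\max(\beta,1)\}}\big\rfloor,\qquad\delta^2=\frac{c_2\log J}{Jp_*},$$
with $c_2$ small. These choices satisfy Step 1 for $J\ge J_0$.

Let $\Gamma_u$ be the covariance matrix of the $N=(K+1)J$ observed coordinates of one copy. Let $\Gamma_0$ correspond to $F_0$, and put $\Gamma_*=\Gamma_0-\delta I$. Since $\sup_\theta\|F_u-F_0\|_{\rm op}\le\delta$,
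$$\Gamma_*\succeq\tfrac12\gamma_KI,\qquad0\preceq\Gamma_u-\Gamma_*\preceq2\delta I,\qquad{\rm KL}\big(N(0,\Gamma_u),N(0,\Gamma_*)\big)\le CJ\delta^2.\tag{9}$$
Step 3 constructs laws $\mathbb Q_u$ for the data and a reference law $\mathbb Q_*$ with
$${\rm KL}(\mathbb Q_u,\mathbb Q_*)\le Cp_*J\delta^2.\tag{10}$$
Each $\mathbb Q_u$ is a mixture of models with index $u$, and gives mass at least $3/4$ to models in the class. By Fano's inequality, the average testing error is at least
$$1-\frac{\max_u{\rm KL}(\mathbb Q_u,\mathbb Q_*)+\log2}{\log M}\ge\frac12$$
for small $c_2$ and $J\ge J_0$. Some model in the class thus has $\mathbb P(\mathcal L\ge\delta/24)\ge1/4$, as required.

**Step 3: proof of (10).** For $\mathcal A$, (10) follows from (9) by independence of the $\lceil p/d\rceil$ copies.

For $\mathcal G$, put $\kappa'=\min(\kappa,p+1)$ and $s=\lceil4N+9p/(\kappa'-1)\rceil$, with $s=\infty$ if $\kappa'=1$. Considering $\kappa\le2$ and $\kappa>2$ separately gives $\min(p,s)\le Cp_*$. If $s>p$, take $\Sigma=I$, and (10) again follows from (9).

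If $s\le p$, put $a=(\kappa'-1)/(9p)$, so that $s\ge1/a$. Draw
$$\Sigma=I+aGG^T,$$
where $G$ is a $p\times s$ standard Gaussian matrix. With probability at least $1-e^{-p/2}\ge3/4$, we have $\|G\|_{\rm op}\le3\sqrt p$ (Davidson and Szarek, 2001). On this event $\Sigma$ has condition number at most $\kappa$.

Under the resulting mixture $\mathbb Q_u$, the $p\times N$ data matrix is distributed as $Z_0+\sqrt a\,GZ_1$. Here $Z_0$, $Z_1$ and $G$ are independent, and the rows of $Z_0$ and $Z_1$ are independent $N(0,\Gamma_u)$. Define $\mathbb Q_*$ in the same way from $\Gamma_*$.

Now condition on $Z_1$ instead of $G$. The rows of the data are then independent $N(0,\Gamma_u+aU)$, where $U=Z_1^TZ_1$ is Wishart with $s$ degrees of freedom and scale $\Gamma_u$. Put $D=(\Gamma_u-\Gamma_*)/a\succeq0$, so that $\Gamma_u+aU=\Gamma_*+a(U+D)$. Let $U_*$ be Wishart with $s$ degrees of freedom and scale $\Gamma_*$. Data processing and the Wishart density give
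$$\begin{aligned}{\rm KL}(\mathbb Q_u,\mathbb Q_*)&\le{\rm KL}(U+D,U_*)\\&={\rm KL}(U,U_*)+\tfrac12\operatorname{tr}(\Gamma_*^{-1}D)-\tfrac{s-N-1}2\,\mathbb E\log\det(I+U^{-1}D).\end{aligned}$$
By (9), ${\rm KL}(U,U_*)\le CsJ\delta^2$.

With $\tilde D=\Gamma_u^{-1/2}D\Gamma_u^{-1/2}$, the inverse Wishart moments (von Rosen, 1988) are
$$\mathbb EU^{-1}=\frac{\Gamma_u^{-1}}{s-N-1},\qquad\mathbb E\operatorname{tr}\{(U^{-1}D)^2\}=\frac{(s-N-1)\|\tilde D\|^2+(\operatorname{tr}\tilde D)^2}{(s-N)(s-N-1)(s-N-3)}.$$
Since $s\ge4N$, the second expression is at most $C\|D\|^2/s^2$. The eigenvalues of $U^{-1}D$ are nonnegative, and $\log(1+x)\ge x-x^2/2$ for $x\ge0$. Therefore
$$\begin{aligned}{\rm KL}(\mathbb Q_u,\mathbb Q_*)&\le CsJ\delta^2+\tfrac12\operatorname{tr}\{(\Gamma_*^{-1}-\Gamma_u^{-1})D\}+C\|D\|^2/s\\&\le CJ\delta^2\Big(s+\frac1a+\frac1{a^2s}\Big)\le CsJ\delta^2.\end{aligned}$$
This proves (10) and the theorem. ∎
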